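# Size Versus Strength of Linear and Semidefinite Relaxations for Quantile Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study relaxations of the $\tau$-quantile of $N$ equally likely, nonnegative linear costs over the simplex in $n$ variables, for fixed $\tau\in(0,1)$. A relaxation may depend on the scenarios in any way, but not on further constraints of the problem. Its ratio is the largest factor by which it underestimates the convex envelope of the quantile. We prove that the best worst-case ratio at size $2^t\ge 2nN$ is $1+\min\{N/t,\sqrt{n/t}\}$, up to factors polylogarithmic in $nN$ and an arbitrarily small loss in the exponent $1/2$. The upper bounds are attained by linear programs. The lower bound holds for semidefinite programs, even with $t$ binary variables. In particular, the simplest valid inequality of Cattaruzza, Labbé, Petris, Roland, and Schmidt has ratio at most $\lceil\tau N\rceil$, and for $n=\lceil N^{2+\varepsilon}\rceil$ no semidefinite relaxation of polynomial size improves this worst-case guarantee by more than a factor $O(\log^4N)$.

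*Key words and phrases.* Quantile Minimization, Value-at-Risk, Valid Inequalities, Extended Formulations, Positive Semidefinite Rank.

## 1. Introduction

When risk is measured by a quantile and uncertainty is described by scenarios, the resulting optimization problem is nonconvex, and it is NP-hard already in portfolio selection [3]. The usual mixed-integer model has one binary variable per scenario and a weak continuous relaxation. Exact methods therefore rely on additional lower bounds for the quantile.

Cattaruzza et al. [7] obtain such bounds in two ways. They derive covering inequalities, extending an idea of Qiu et al. [16], and they merge scenarios into clusters so that fewer binary variables are needed. Related inequalities and their closures are studied in [8, 11, 19], and clustering is developed further in [17]. The inequalities of [7] reduce the optimality gaps substantially, but gaps above 20% remain on several maintenance planning instances. This raises the question of how much better a relaxation of moderate size can be.

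We answer this question in the worst case for one quantile with equally likely scenarios and nonnegative costs over the simplex. Like the covering inequalities, the relaxations that we consider are built from the scenario data alone. The strongest convex relaxation of this kind is the convex envelope, so we measure the factor lost against it.

For polynomial size and polynomially related $n$ and $N$, the answer changes near $N=\sqrt n$. If $N$ is polynomially smaller than $\sqrt n$, a single inequality from [7] is optimal up to a polylogarithmic factor among all semidefinite relaxations. If $N$ is polynomially larger, the whole exponential family from [7] can lose a factor of order $\min\{n,N\}$, whereas $n$ suitable inequalities lose only $\sqrt n$. The exponent $1/2$ cannot be improved. We also determine how the ratio decreases with the size. We are not aware of published bounds of this kind for quantiles.

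Our lower bound belongs to the theory of semidefinite extended formulations [5, 10, 13]. Kothari and Lin [12] use noise to prove exponential lower bounds for constraint satisfaction problems. The closest work is that of Pelleriti and Pokutta [15]. They combine noise with bounded independence to bound the positive semidefinite rank of shifted Hamming distance matrices, and they rule out constant-factor approximations for several combinatorial problems. Our rank bound is a variant of theirs for large alphabets, for which we give a short proof using Schatten norms. The step specific to quantiles is to encode such a matrix with so few equally likely scenarios that the gap is almost linear in $N$. We do this with scenarios whose costs decay harmonically.

Section 2 defines the model and states the main theorem. The upper bounds and the analysis of the covering inequalities are in Section 3. Section 4 proves the rank bound, and Section 5 constructs the hard instances and applies them to the techniques of [7]. Section 6 discusses the limits of the result.

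## 2. Problem Statement

We write $[n]=\{1,\dots,n\}$, and $\log$ denotes the binary logarithm. An *instance* consists of cost vectors $c^1,\dots,c^N\in\mathbb R^n_{\ge0}$ of equal probability. Let $k=\lceil\tau N\rceil$. The $\tau$-quantile is

$$Q(x)=\text{the $k$th smallest of }(c^1)^\top x,\dots,(c^N)^\top x .$$

On $\mathbb R^n_{\ge0}$, this function is continuous, nondecreasing, and positively homogeneous. Let

$$\Delta=\Big\{x\in\mathbb R^n_{\ge0}:\sum_i x_i=1\Big\},\qquad E=\{(x,q)\in\Delta\times\mathbb R: q\ge Q(x)\}.$$

The convex envelope $Q^{\mathrm c}$ is the supremum of all affine functions that are at most $Q$ on $\Delta$.

A *relaxation of size $S$* is a set $C\supseteq E$ of the form

$$C=\{(x,q)\in\Delta\times\mathbb R:\ A(x,q,y,z)\succeq0,\ A'(x,q,y,z)=0\ \text{ for some binary } y \text{ and real } z\}. \tag{1}$$

Here, $A$ and $A'$ are affine maps, and the values of $A$ are symmetric matrices of order $S$. The vector $y$ is absent unless binary variables are mentioned. The relaxation is *linear* if $A$ is diagonal, in which case $S$ counts inequalities. Equations, continuous variables, and the constraint $x\in\Delta$ are not counted, and the coefficients need not be efficiently computable.

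The *ratio* of $C$ is the smallest $\rho\ge1$ such that

$$\rho\, q\ge Q^{\mathrm c}(x)\quad\text{for all }(x,q)\in C,$$

and it is infinite if there is no such $\rho$.

**Theorem 1.** *Fix $\tau\in(0,1)$ and $\varepsilon\in(0,1/2)$. Let $n,N\ge2$ and $t\ge\log(2nN)$ be integers.*

*(a) Every instance has a linear relaxation of size at most $2^t$ and ratio*

$$O\left(1+\min\left\{\frac{N\log(nN)}t,\ \sqrt{\frac{n\log(nN)}t}\right\}\right).$$

*(b) There is an instance with costs in $[0,1]$ for which every relaxation of size at most $2^t$ with at most $t$ binary variables has ratio at least*

$$\frac{c_{\tau,\varepsilon}}{\log^3N}\,\min\left\{\frac Nt,\ \Big(\frac nt\Big)^{1/2-\varepsilon}\right\},$$

*where $c_{\tau,\varepsilon}>0$ depends only on $\tau$ and $\varepsilon$.*

## 3. Valid Inequalities and Extended Formulations

For equally likely scenarios, the covering inequalities of [7, Propositions 2 and 5] are

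$$(k-|U|)\,q\ge\sum_{i=1}^n b_i(U)\,x_i,\qquad U\subseteq[N],\ |U|<k, \tag{2}$$

where $b_i(U)$ is the sum of the $k-|U|$ smallest values $c_i^s$ with $s\notin U$. We first determine their strength. The unit vectors are denoted by $e_i$.

**Proposition 1.** *Inequality (2) for $U=\emptyset$ alone has ratio at most $k$. The whole family (2) has ratio at most $\min\{n,k\}$. If $k<N$, the supremum of its ratio over all instances is at least $\min\{n,\lceil k/2\rceil\}$.*

*Proof.* Convexity gives $Q^{\mathrm c}(x)\le\sum_iQ(e_i)x_i$. Since $b_i(\emptyset)\ge Q(e_i)$, the first claim follows. If $U$ consists of the $k-1$ cheapest scenarios of variable $i$, then (2) implies $q\ge Q(e_i)x_i$. Summing over $i$ gives the bound $n$.

For the last claim, let $n'=\min\{n,\lceil k/2\rceil\}$ and $\theta\in(0,1)$. Take the cost vectors $e_i$ and $\theta e_i$ for $i\in[n']$, together with $N-k-1$ all-ones vectors and $k-2n'+1$ zero vectors. On $\Delta$, the quantile is the second largest of the numbers $x_i,\theta x_i$ with $i\in[n']$. Hence the largest of $x_1,\dots,x_{n'}$ is at most $Q(x)/\theta$, and the others are at most $Q(x)$. This gives

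$$Q^{\mathrm c}(x)\ge\frac{\theta}{1+n'\theta}\sum_{i\le n'}x_i .$$

Each variable $i\le n'$ has exactly $N-k+1$ nonzero costs. Thus $b_i(U)=\theta$ if $U$ avoids all the corresponding scenarios, and $b_i(U)=0$ otherwise. If the first case occurs for $u\ge1$ of these variables, then $N-|U|\ge N-k-1+2u$, so $k-|U|\ge u$. Therefore $x=(e_1+\dots+e_{n'})/n'$ and $q=\theta/n'$ satisfy all of (2). The ratio is at least $n'/(1+n'\theta)$, and we let $\theta\to0$. □

A larger formulation improves the bound $k$.

**Proposition 2.** *For every integer $j\ge1$, there is a linear relaxation of size at most $(nN)^j+1$ and ratio at most $\lceil k/j\rceil$.*

*Proof.* The set $E$ is the union of the polyhedra

$$E(I)=\{(x,q)\in\Delta\times\mathbb R: q\ge(c^s)^\top x,\ s\in I\},\qquad I\subseteq[N],\ |I|=k.$$

Consider a vertex of $E(I)$ in which $x$ has $i$ nonzero entries. It is determined by the support of $x$ and by $i$ tight scenario constraints. In particular, $i\le k$. Over all $I$, there are at most $(nN)^j$ vertices with $i\le j$.

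Let $E_j$ be the convex hull of these vertices plus the ray spanned by $(0,1)$. It is described by at most $(nN)^j+1$ nonnegative multipliers, and $q\ge Q^{\mathrm c}(x)$ holds on it. It contains every $(x,q)\in E$ with $|\operatorname{supp}x|\le j$, because restricting the support defines a face of $E(I)$.

Put $\rho=\lceil k/j\rceil$ and $C=\{(x,q):(x,\rho q)\in E_j\}$. It remains to show that $C$ contains each vertex $(x,q)$ of each $E(I)$. Write $x$ as a sum of at most $\rho$ nonzero vectors $x^l\ge0$, each with at most $j$ nonzero entries. Monotonicity gives $Q(x^l)\le q$. The point $(x,\sum_lQ(x^l))$ is a convex combination of the points $(x^l,Q(x^l))/\|x^l\|_1\in E_j$. Hence $(x,\rho q)\in E_j$. □

The bound $n$ can be improved without auxiliary variables. The next proof adapts the tensor power form of John's ellipsoid argument, due to Barvinok [1], to the nonnegative orthant. A square-root bound for stable sets appears in [2].

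**Proposition 3.** *For every integer $j\ge1$, there are at most $\nu=\binom{n+j-1}{j}$ valid linear inequalities in $(x,q)$ with ratio at most $\nu^{1/(2j)}$. In particular, $n$ inequalities suffice for ratio $\sqrt n$.*

*Proof.* Let $\mathcal V$ be the compact convex set of all $v\ge0$ with $v^\top x\le Q(x)$ on $\Delta$. Every affine minorant of $Q$ on $\Delta$ can be written as $v^\top x$. By homogeneity and monotonicity of $Q$, it remains a minorant when the negative entries of $v$ are replaced by zero. Thus $Q^{\mathrm c}(x)=\max_{v\in\mathcal V}v^\top x$.

If $\mathcal V=\{0\}$, the inequality $q\ge0$ suffices. Otherwise, we ignore the coordinates that vanish on $\mathcal V$, which can only decrease $\nu$. Then $\mathcal V$ contains a positive vector.

Let $\phi(v)=(v^{2\alpha})_\alpha\in\mathbb R^\nu$, where $\alpha$ ranges over the exponents of monomials of degree $j$. Let $\mu$ maximize $\prod_\alpha\mu_\alpha$ over $\operatorname{conv}\phi(\mathcal V)$. Then $\mu>0$, and first-order optimality gives

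$$\sum_\alpha v^{2\alpha}/\mu_\alpha\le\nu,\qquad v\in\mathcal V.$$

Carathéodory's theorem, applied in this supporting hyperplane, yields a convex combination $\mu=\sum_{l=1}^\nu\theta_l\phi(v^l)$ with $v^l\in\mathcal V$. For $v\in\mathcal V$ and $x\in\Delta$, the Cauchy–Schwarz inequality and nonnegativity give

$$(v^\top x)^{2j}=\Big(\sum_\alpha\binom j\alpha v^\alpha x^\alpha\Big)^2\le\nu\sum_\alpha\mu_\alpha\binom j\alpha^2x^{2\alpha}\le\nu\sum_l\theta_l\big((v^l)^\top x\big)^{2j}.$$

The inequalities $q\ge(v^l)^\top x$ therefore have the stated ratio. □

*Proof of Theorem 1(a).* Let $j=\lfloor(t-1)/\log(nN)\rfloor$, so that $j\ge t/(4\log(nN))$. The relaxations of Propositions 2 and 3 both have size at most $2^t$. Their ratios are at most $1+N/j$ and $\sqrt{e(1+n/j)}$, respectively. We take the better one. □

## 4. A Rank Bound for Agreement Matrices

The *psd rank* of a nonnegative matrix $M$ is the least $r\ge1$ such that $M_{ab}=\operatorname{tr}(P(a)R(b))$ for positive semidefinite matrices $P(a),R(b)$ of order $r$. We denote the cone of these matrices by $\mathbb S^r_+$.

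We use the factorization theorem in the following form; see [5, 10] and [15, Theorem 2.4]. Suppose that a set is defined by equations and one linear matrix inequality of order $S$. Evaluate finitely many affine functions that are nonnegative on the set at finitely many of its points. Then the resulting matrix has psd rank at most $S+1$.

**Lemma 1.** *Let $C$ be as in (1), with size $S$ and at most $t$ binary variables. Let $f_a$ be finitely many affine functions that are nonnegative on $C$, and let $p_b$ be finitely many points of $C$. Then $(f_a(p_b))_{a,b}$ has psd rank at most $2^t(S+n+1)$.*

*Proof.* Group the columns by a value of $y$ that certifies $p_b\in C$. Apply the factorization theorem to each group, including the $n$ inequalities $x\ge0$. Then combine the factorizations block-diagonally. □

### 4.1. Smoothing Positive Semidefinite Functions

Let $\Omega$ be an alphabet of size $\omega\ge2$, and give $\Omega^g$ the uniform distribution. A function on $\Omega^g$ has *degree at most $K$* if it is a sum of functions of at most $K$ coordinates each. We write $F^{\le K}$ for the orthogonal projection of $F$ onto these functions, and $F^{>K}=F-F^{\le K}$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|F\|_p=(\mathbb E\|F(a)\|^p)^{1/p}$.

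The noise operator is $T_\eta F(a)=\mathbb E F(a')$. Here, independently for each coordinate, $a'_j$ equals $a_j$ with probability $\eta$ and is drawn uniformly otherwise. This operator does not increase $\|\cdot\|_2$ or the degree.

We need Bourgain's low-degree projection theorem [4]; see also [14, Section 10.4]. It provides an absolute constant $\kappa\ge1$ such that

$$\|F^{\le K}\|_6\le\kappa^K\|F\|_6 \tag{3}$$

for every real function on a finite product probability space. The same bound holds for vector-valued $F$: apply (3) to $\langle\gamma,F\rangle$ and average the sixth powers over a standard Gaussian vector $\gamma$.

We fix the parameters

$$\lambda=32(2\kappa)^6,\qquad \ell=\lceil\log(2g\omega)\rceil,\qquad p=\frac{\ell}{\ell-1}\in(1,2],\qquad\eta=\frac1{2\lambda^2\ell}. \tag{4}$$

Let $\chi_0=1,\chi_1,\dots,\chi_{\omega-1}$ be a real orthonormal basis of $L^2(\Omega)$. For $a\in\Omega$, put

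$$v(a)=\big(1,\lambda^{-1/2}\chi_1(a),\dots,\lambda^{-1/2}\chi_{\omega-1}(a)\big)^\top .$$

**Lemma 2.** *Let $P:\Omega\to\mathbb S^r_+$ have mean $\bar P$. There is $\Gamma\in\mathbb S_+^{\omega r}$ such that $\operatorname{tr}\Gamma^p\le\mathbb E\operatorname{tr}P(a)^p$ and*

$$(v(a)\otimes I)^\top\,\Gamma\,(v(a)\otimes I)=(1-\eta)\bar P+\eta P(a),\qquad a\in\Omega.$$

*Proof.* Expand $P(a)^{1/2}=\sum_i\chi_i(a)A_i$ and define

$$B=[A_0,\sqrt\lambda A_1,\dots,\sqrt\lambda A_{\omega-1}],\qquad B_0=[\bar P^{1/2},0,\dots,0].$$

Let $\Gamma=(1-\eta)B_0^\top B_0+\eta B^\top B$. The identity holds because $B(v(a)\otimes I)=P(a)^{1/2}$.

Put $V=\sum_{i\ge1}A_i^2$. Parseval's identity gives $A_0^2+V=\bar P$, so

$$W:=BB^\top=\bar P+(\lambda-1)V\preceq\lambda\bar P.$$

The map $X\mapsto\operatorname{tr}X^p$ is convex, and $X\mapsto X^{p-1}$ is operator monotone. Hence

$$\operatorname{tr}\Gamma^p-\operatorname{tr}\bar P^p\le\eta\,(\operatorname{tr}W^p-\operatorname{tr}\bar P^p)\le\eta p(\lambda-1)\operatorname{tr}(W^{p-1}V)\le2\eta\lambda^2\operatorname{tr}(\bar P^{p-1}V). \tag{5}$$

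For all $u,z\ge0$, we have

$$(p-1)\,u^{p-1}(\sqrt z-\sqrt u)^2\le z^p-u^p-pu^{p-1}(z-u). \tag{6}$$

By homogeneity and continuity, it suffices to check this for $u=1$ and $z>0$. The bound $z^{p-1}\ge1+(p-1)\ln z$ shows that the right-hand side is at least $(p-1)(z\ln z-z+1)$. Now $\ln z\ge2-2/\sqrt z$ gives (6).

Apply (6) to each pair of an eigenvalue $u$ of $\bar P$ and an eigenvalue $z$ of $P(a)$. Weight each inequality by the squared inner product of the corresponding vectors of two orthonormal eigenbases, and sum. This yields

$$(p-1)\operatorname{tr}\big(\bar P^{p-1}(P(a)^{1/2}-\bar P^{1/2})^2\big)\le\operatorname{tr}P(a)^p-\operatorname{tr}\bar P^p-p\operatorname{tr}\big(\bar P^{p-1}(P(a)-\bar P)\big).$$

The last term has mean zero. Moreover, $\mathbb E(P(a)^{1/2}-\bar P^{1/2})^2=V+(A_0-\bar P^{1/2})^2\succeq V$. Thus

$$(p-1)\operatorname{tr}(\bar P^{p-1}V)\le\mathbb E\operatorname{tr}P(a)^p-\operatorname{tr}\bar P^p.$$

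Since $2\eta\lambda^2=1/\ell\le p-1$, the claim follows from (5). □

**Proposition 4.** *Let $P:\Omega^g\to\mathbb S^r_+$ satisfy $\operatorname{tr}P(a)\le1$ for all $a$, and let $K\ge1$ be an integer. There is $\tilde P:\Omega^g\to\mathbb S^r_+$ of degree at most $2K$ such that*

$$\|\tilde P-T_\eta P\|_2\le3\sqrt r\,2^{-K}.$$

*Proof.* Set $\Gamma_0=P$. For $j=1,\dots,g$, obtain $\Gamma_j(a_{j+1},\dots,a_g)$ by applying Lemma 2 to the function $a_j\mapsto\Gamma_{j-1}(a_j,\dots,a_g)$. The mean of $\operatorname{tr}\Gamma_j^p$ does not increase with $j$, so the final matrix $\Gamma=\Gamma_g$ has $\operatorname{tr}\Gamma^p\le1$.

The identity in Lemma 2 is linear in $\Gamma$ and hence commutes with noise in the other coordinates. By induction, $T_\eta P(a)=F(a)^\top F(a)$ for

$$F(a)=\Gamma^{1/2}\big(v(a_g)\otimes\dots\otimes v(a_1)\otimes I\big).$$

In particular, $\|F(a)\|\le1$ for all $a$.

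Index the $r\times r$ blocks of $\Gamma$ by $\alpha\in\{0,\dots,\omega-1\}^g$, and let $|\alpha|$ count the nonzero entries. At most $(g\omega)^i\le2^{(\ell-1)i}$ indices have $|\alpha|=i$. Parseval's identity and Hölder's inequality for Schatten norms give

$$\|F^{>K}\|_2^2=\sum_{|\alpha|>K}\lambda^{-|\alpha|}\operatorname{tr}\Gamma_{\alpha\alpha}\le(\operatorname{tr}\Gamma^p)^{1/p}\Big(r\sum_{i>K}2^{-i}(2/\lambda)^{\ell i}\Big)^{1/\ell}\le r\,(2/\lambda)^K.$$

By (3), we have $\|F^{>K}\|_6\le1+\kappa^K\le(2\kappa)^K$. The Cauchy–Schwarz inequality and the choice of $\lambda$ then yield

$$\|F^{>K}\|_4^4\le\|F^{>K}\|_2\,\|F^{>K}\|_6^3\le\sqrt r\,4^{-K}.$$

Let $\tilde P=(F^{\le K})^\top F^{\le K}$. Pointwise, $\|\tilde P-F^\top F\|\le2\|F^{>K}\|+\|F^{>K}\|^2$. Therefore

$$\|\tilde P-T_\eta P\|_2\le2\|F^{>K}\|_2+\|F^{>K}\|_4^2\le3\sqrt r\,2^{-K}.\qquad\square$$

### 4.2. Application to Agreement Matrices

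For $a,b\in\Omega^g$, let $\operatorname{agr}(a,b)$ be the fraction of coordinates in which they agree. A random string is *$u$-wise uniform* if its restriction to any set of at most $u$ coordinates is uniform. As in [15], the rank bound comes from evaluating a smoothed column at its own string.

**Theorem 2.** *Let $K\ge1$ be an integer and let $\eta$ be as in (4). Let $\mathcal A\subseteq\Omega^g$ have density at least $1-4^{-K}$, and let $\mathcal B$ be the support of a $4K$-wise uniform distribution on $\Omega^g$. If the matrix*

$$M_{ab}=\eta/2-\operatorname{agr}(a,b),\qquad a\in\mathcal A,\ b\in\mathcal B,$$

*is nonnegative, then its psd rank $r$ satisfies $r^{3/2}\ge\eta\,2^K/20$.*

*Proof.* Write $M_{ab}=\operatorname{tr}(P(a)R(b))$. We first rescale the factors, in the spirit of [6]. Restrict all of them to the span of the ranges of the $P(a)$. Choose a matrix of maximum determinant in $\operatorname{conv}\{P(a)\}$ and transform it into the identity by a congruence, applying the inverse transformation to the $R(b)$. First-order optimality gives $\operatorname{tr}P(a)\le r$, and $M\le1$ gives $\operatorname{tr}R(b)\le1$. After scaling and padding with zeros, we may thus assume

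$$\operatorname{tr}P(a)\le1,\qquad\operatorname{tr}R(b)\le r.$$

Set $P(a)=0$ for $a\notin\mathcal A$, and take $\tilde P$ from Proposition 4.

Let $\iota(a)\in\{0,1\}^{[g]\times\Omega}$ be the indicator vector of the pairs $(j,a_j)$. Define

$$u(a)=\big(1,\ \iota(a)/\sqrt g\big),\qquad u'(b)=\big(\eta/2,\ -\iota(b)/\sqrt g\big),\qquad Y(b)=\big(R(b),-u'(b)\big).$$

Then $\langle u(a),u'(b)\rangle=\eta/2-\operatorname{agr}(a,b)$, $\|u(a)\|=\sqrt2$, and $\|Y(b)\|\le2r$.

Let $\Pi$ be the orthogonal projection onto the span of the $Y(b)$, $b\in\mathcal B$. The factorization says that $\Pi(P(a),\mathbf 1_{\mathcal A}(a)u(a))=0$ for every $a\in\Omega^g$. Applying $T_\eta$ to this identity shows that

$$Z:=\Pi(\tilde P,\,T_\eta u)=\Pi\big(\tilde P-T_\eta P,\ T_\eta((1-\mathbf 1_{\mathcal A})u)\big).$$

The second expression gives $\|Z\|_2\le(3\sqrt r+\sqrt2)2^{-K}\le5\sqrt r\,2^{-K}$. The first shows that $\|Z(a)\|^2$ has degree at most $4K$. Its mean under the given distribution on $\mathcal B$ therefore equals its uniform mean. Hence some $b\in\mathcal B$ has $\|Z(b)\|\le5\sqrt r\,2^{-K}$.

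A noisy copy of $b$ has expected agreement at least $\eta$ with $b$, so $\langle T_\eta u(b),u'(b)\rangle\le-\eta/2$. Since $\tilde P(b)\succeq0$, we obtain

$$\frac\eta2\le\operatorname{tr}(\tilde P(b)R(b))-\langle T_\eta u(b),u'(b)\rangle=\langle Z(b),Y(b)\rangle\le10\,r^{3/2}\,2^{-K}.\qquad\square$$

## 5. A Family of Hard Instances

We now realize the matrix of Theorem 2 by valid inequalities for a quantile. As in the reduction of Feige et al. [9], the variables represent local assignments. Bounded independence comes from the standard combination of a linear code with expanding scopes; see, e.g., [18].

### 5.1. The Variables

Fix $\varepsilon\in(0,1/2)$. Let $\delta\in(0,1/2)$ have binary entropy $\varepsilon/(1+\varepsilon)$, and let $D=\lceil16^{2/\delta}\rceil$. For positive integers $h$ and $K$, set

$$\Omega=\mathbb F_2^h,\quad\omega=2^h,\quad g=K\omega,\quad d=h+\lceil\varepsilon h\rceil,\quad w=4DK,\quad m=dw.$$

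We assume $\omega\ge\omega_0$, where $\omega_0=\omega_0(\varepsilon)$ is large enough that $\delta d\ge2$ and $g>m$.

There is a matrix $G\in\mathbb F_2^{h\times d}$ in which every nontrivial combination of rows has weight greater than $\delta d$. Indeed, a random matrix fails with probability at most $(2^h-1)2^{-d/(1+\varepsilon)}<1$. Thus $G$ retains rank $h$ when at most $\delta d$ columns are deleted.

The variables are the pairs $(j,z)\in[g]\times\mathbb F_2^d$, and those with the same $j$ form a *group*. There are at most $2K\omega^{2+\varepsilon}$ variables. Each group receives a *scope* $\sigma_j\in[w]^d$. A *literal* is one of the $2m$ elements of $[d]\times[w]\times\mathbb F_2$. The literals of the variable $(j,z)$ are $(i,\sigma_j(i),z_i)$ for $i\in[d]$.

For an assignment $\xi\in\mathbb F_2^{[d]\times[w]}$, define

$$\xi_j=\big(\xi(i,\sigma_j(i))\big)_{i\in[d]},\qquad b(\xi)=(G\xi_j)_{j\in[g]}\in\Omega^g.$$

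For $a\in\Omega^g$, let $F_a=\{(j,z):Gz=a_j\}$. We call $a$ *good* if, for every set $L$ of at most $m$ literals, fewer than $m$ groups contain a variable of $F_a$ whose literals all lie in $L$.

**Lemma 3.** *The scopes can be chosen so that $b(\xi)$ is $4K$-wise uniform for uniform $\xi$, and the good strings have density at least $1-4^{-K}$.*

*Proof.* Choose all $\sigma_j(i)$ independently and uniformly.

Call a nonempty set $J\subseteq[g]$ *crowded* if each $j\in J$ has more than $\delta d$ indices $i$ with $\sigma_j(i)=\sigma_{j'}(i)$ for some other $j'\in J$. Let $|J|=u\le4K$, and reveal the $du$ scope entries of $J$ in order. Each entry repeats an earlier entry with the same index $i$ with conditional probability at most $u/w$. A crowded set has at least $\delta du/2$ repetitions. The probability that some set of size $u$ is crowded is therefore at most

$$\Big(\frac{eK\omega}{u}\,2^d\,\Big(\frac uw\Big)^{\delta d/2}\Big)^u\le\Big(\frac{eK\omega}u\,2^d\,\frac u{4K}\,16^{-d}\Big)^u\le4^{-u}.$$

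Here we used $\delta d\ge2$ and $\omega\le2^d$. With probability at least $2/3$, no set of size at most $4K$ is crowded.

In that case, every such $J$ has a member $j$ that shares at most $\delta d$ of its positions $(i,\sigma_j(i))$ with the other members. Condition on $\xi$ at all positions of the other members. By the rank property of $G$, the vector $G\xi_j$ is still uniform. Induction on $|J|$ proves $4K$-wise uniformity.

Next, draw $a$ uniformly and independently of the scopes. Fix a set $L$ of at most $m$ literals, of which $l_i$ have first entry $i$. In a given group, the expected number of variables of $F_a$ with all literals in $L$ is

$$\frac1\omega\prod_{i=1}^d\frac{l_i}w\le\frac1\omega,$$

because $\sum_il_i\le dw$. The groups are independent. Hence the probability that at least $m$ groups contain such a variable is at most

$$\binom gm\omega^{-m}\le(eK/m)^m\le16^{-m}.$$

There are at most $4^m$ sets $L$, so $a$ fails to be good with probability at most $4^{-m}$. By Markov's inequality, the scopes violate the density claim with probability at most $4^{K-m}\le1/4$. Thus both properties hold for some choice of scopes. □

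### 5.2. The Scenarios

Fix scopes as in Lemma 3, and suppose that

$$m\le N-k,\qquad m+g\le k,\qquad g2^d\le n. \tag{7}$$

We use the following $N$ scenarios.

| Type | Number | Cost of variable $(j,z)$ |
|---|---|---|
| Literal | $2m$ | $1$ if the literal belongs to $(j,z)$, and $0$ otherwise |
| Harmonic, indexed by $s\in[g]$ | $g$ | $1/\big(1+((s-j)\bmod g)\big)$ |
| One | $N-k-m$ | $1$ |
| Zero | $k-m-g$ | $0$ |

To reach exactly $n$ variables, we add variables of cost $1$ in every scenario.

The harmonic scenarios limit the mass of each group. A single scenario per group could not do so, because the quantile may ignore it. Repeating that scenario $m+1$ times would work, but it would multiply the number of scenarios by about $m$. Harmonic costs achieve what we need with $g$ scenarios and lose only the factor $H_g=\sum_{i=1}^g1/i$.

Let $x^\xi\in\Delta$ put mass $1/g$ on each variable $(j,\xi_j)$. We write $x(F)$ for the total mass of $x$ on a set $F$ of variables.

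**Proposition 5.** *For every assignment $\xi$, we have $Q(x^\xi)\le H_g/g$. For every good string $a$, we have*

$$x(F_a)\le4m\,Q^{\mathrm c}(x),\qquad x\in\Delta. \tag{8}$$

*Proof.* At $x^\xi$, the $m$ literal scenarios that disagree with $\xi$ and the $k-m-g$ zero scenarios have cost $0$. The $g$ harmonic scenarios have cost $H_g/g$. These are $k$ scenarios, which proves the first claim.

The left-hand side of (8) is linear, so it suffices to prove $x(F_a)\le4mq$ for $q=Q(x)$. This is clear if $q\ge1$, so let $q<1$. At most $N-k$ scenarios have cost greater than $q$, and these include the $N-k-m$ scenarios of type one. Hence the set $L$ of literal scenarios with cost greater than $q$ has at most $m$ elements. The same holds for the set $U$ of harmonic scenarios with cost greater than $q$.

The variables having a given literal outside $L$ have total mass at most $q$. Thus all variables with some literal outside $L$ have total mass at most $2mq$. Since $a$ is good, the remaining variables of $F_a$ lie in fewer than $m$ groups.

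Arrange $[g]$ in a cycle. For $s\notin U$, let $I_s$ consist of $s$ and the maximal run of elements of $U$ immediately preceding it. Since $|U|\le m<g$, these intervals partition $[g]$. In scenario $s$, every variable in a group $j\in I_s$ has cost at least $1/|I_s|$. The groups in $I_s$ therefore have total mass at most $|I_s|\,q$.

The remaining variables of $F_a$ meet at most $m$ intervals, whose total length is at most $m+|U|\le2m$. Their mass is thus at most $2mq$. Adding the two contributions proves (8). □

*Proof of Theorem 1(b).* Set

$$K=4t+\lceil2\log\lambda\rceil+10,\qquad\Theta=\min\left\{\frac{\min\{\tau,1-\tau\}\,N}{2K},\ \Big(\frac n{2K}\Big)^{1/(2+\varepsilon)}\right\}.$$

Ratios are at least $1$, so the claim is trivial for $n<t$. Let $n\ge t$. Since $K=O(t)$ and $1/(2+\varepsilon)\ge1/2-\varepsilon$, the minimum in Theorem 1(b) is $O_\tau(\Theta)$. By choosing $c_{\tau,\varepsilon}$ small, we may thus also assume $\Theta\ge2\omega_0$.

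Let $\omega$ be the largest power of two not exceeding $\Theta$. Then $m<g\le\min\{\tau,1-\tau\}N/2$ and $g2^d\le n$, so (7) holds. Consider the resulting instance and put

$$\rho_0=\frac{\eta g}{8mH_g}=\frac{\eta\,\omega}{32\,D\,d\,H_g}.$$

From $\omega\le g\le N$, we get $d\le2\log N$, $H_g\le2\log N$, and $1/\eta\le8\lambda^2\log N$. Therefore

$$\rho_0\ge\frac{\Theta}{2048\,\lambda^2D\log^3N}.$$

It suffices to rule out a ratio of at most $\rho_0$.

Suppose that $C$ has size at most $2^t$, at most $t$ binary variables, and ratio at most $\rho_0$. By (8), the affine function

$$f_a(x,q)=4m\rho_0\,q-x(F_a)$$

is nonnegative on $C$ for each good $a$. By Proposition 5, the points $(x^\xi,H_g/g)$ belong to $C$. Moreover,

$$f_a(x^\xi,H_g/g)=\eta/2-\operatorname{agr}(a,b(\xi)).$$

By Lemma 1, this matrix has psd rank $r\le2^t(2^t+n+1)\le2^{2t+1}$. By Lemma 3, Theorem 2 applies to it. Using $\log N\le2^t$, we obtain

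$$2^K\le\frac{20\,r^{3/2}}\eta\le20\cdot2^{3t+2}\cdot8\lambda^22^t=640\,\lambda^2\,2^{4t}<2^K,$$

a contradiction. □

**Remark 1.** The gap already appears on the simplex with one side constraint. The proof shows that every relaxation within the stated limits contains a point $(\bar x,\bar q)$ with $f_a(\bar x,\bar q)<0$ for some good $a$. By (8), the minimum of $Q$ over $\{x\in\Delta:x(F_a)\ge\bar x(F_a)\}$ then exceeds $\rho_0$ times the bound given by the relaxation.

### 5.3. Application to the Covering Inequalities

**Corollary 1.** *Fix $\tau\in(0,1)$ and $\varepsilon>0$, and let $n=\lceil N^{2+\varepsilon}\rceil$ with $N\ge2$. On every instance, Inequality (2) for $U=\emptyset$ has ratio at most $\lceil\tau N\rceil$. For every $S\ge1$, there is an instance on which every relaxation of size at most $S$ has ratio*

$$\Omega_{\tau,\varepsilon}\left(\frac N{\log^3N\,\log(SN)}\right).$$

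*Proof.* The first claim is in Proposition 1. For the second, apply Theorem 1(b) with $t=\lceil\log(2nNS)\rceil$ and with a parameter $\varepsilon'>0$ such that $(2+\varepsilon)(1/2-\varepsilon')\ge1$. The minimum in the theorem then equals $N/t$. □

For polynomial $S$, the two bounds differ by a factor $O(\log^4N)$. The situation is different for $N=n$. The covering inequalities then have a worst-case ratio of order $n$ by Proposition 1. The best worst-case ratio at polynomial size is $n^{1/2-o(1)}$ by Proposition 3 and Theorem 1(b).

### 5.4. Application to Scenario Clustering

The minimum scenario clustering of [7, Section 5] replaces each cluster by the componentwise minimum of its cost vectors. With $t$ clusters, this gives a relaxation with $t$ binary variables and $t+1$ inequalities. Theorem 1(b) thus applies to every fixed clustering with at most $t$ clusters, even after adding any $2^{t-1}$ valid inequalities. More generally, no way of saving most of the binary variables keeps a constant ratio at moderate size.

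**Corollary 2.** *Fix $\tau\in(0,1)$, $\varepsilon>0$, and $\rho\ge1$. For all large $N$, there is an instance with $n=\lceil N^{2+\varepsilon}\rceil$ on which every relaxation of ratio at most $\rho$ has $\Omega(N/\log^3N)$ binary variables or size $2^{\Omega(N/\log^3N)}$. The constants depend on $\tau$, $\varepsilon$, and $\rho$.*

*Proof.* Apply Theorem 1(b) with $\varepsilon'$ as above and $t=\lfloor c_{\tau,\varepsilon'}N/(2\rho\log^3N)\rfloor$. □

In comparison, the standard big-$M$ model is exact and uses $N$ binary variables and $N+1$ inequalities.

## 6. Conclusion

For one quantile of equally likely nonnegative costs over the simplex, we determined how the best worst-case ratio depends on the size of a relaxation, up to logarithmic factors and an arbitrarily small loss in one exponent. Within this accuracy, semidefinite constraints offer no advantage over linear ones. When the number of variables is a polynomial in the number of scenarios of degree above two, one covering inequality is already nearly optimal among relaxations of polynomial size.

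The lower bound concerns relaxations that are fixed before the side constraints are known. It does not bound the running time of methods that adapt cuts or clusters to a particular feasible set, including the adaptive algorithm of [7], and it makes no claim about typical data. Proposition 3 is an existence result, and we do not know how to find its inequalities efficiently. It also remains open whether the logarithmic factors and the loss $\varepsilon$ in Theorem 1 can be removed.
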